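# The exact price of unacknowledged broadcast in decentralized learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how fast any algorithm can learn in a sensor network whose nodes broadcast over independently failing links without being told who received a packet. For networks of $m$ sensors and gateways with short packets, we determine the optimal error, including its leading constant. After $N$ sensor packets have been delivered, the least mean square error on a strongly convex problem is $(1+o(1))V/(m+N)$, where $V$ is the asymptotic variance of averaged stochastic gradient descent. This law holds up to the time at which the problem can be solved exactly, apart from a polylogarithmic factor. Identifiers, unlimited memory and unlimited local computation do not improve it. In particular, on some networks of diameter two, no method converges linearly for nearly $\sqrt m$ rounds, although $O(\log m)$ rounds give the exact solution once receptions are acknowledged. The proof rests on a sharp Cramér–Rao inequality for multiparty protocols with randomly duplicated data.

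**KEYWORDS** Asynchronous broadcast; communication complexity; decentralized learning; link failure; sensor network

## 1. Introduction

Broadcasting without acknowledgement is the simplest way for a wireless sensor to communicate. The sender needs no neighbour list and waits for nobody. Nedić [2] and Zhao, Song, Ye and Gu [1] proposed methods of this kind for the problem

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\sum_{i=1}^m F_i(x)\Big\},\tag{1}$$

where the convex function $F_i$ is private to node $i$. In their model a packet from $i$ reaches $j$ with probability $p_{ij}=p_{ji}$, independently of other deliveries.

Both methods use vanishing step sizes. The aim of [1] is to save communication by doing more computation at each node. This raises the question of how much can be saved by any algorithm in this model.

### 1.1. Related work

Broadcast gossip [3] converges to a random value, as does push-sum when packets are lost. The errors of such iterations are analysed in [4,5]. Geometric convergence is available when senders know their out-degrees [6,7]. The loss-tolerant methods of [8,9] keep a state for every neighbour, which is refreshed when that particular link succeeds. Liang, Song and Yuan [10] recently obtained geometric averaging without out-degrees by attaching an $m$-dimensional vector to each packet.

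Existing lower bounds concern other obstacles. Those of [11] restrict the form of the algorithm, and those of [12] assume deterministic anonymous nodes. The closest result is due to Kuhn and Oshman [13], who prove by two-party reductions that counting is slow in unknown, adversarially chosen directed networks of diameter two. Double counting is also a known difficulty in sensor databases [14], and its worst-case communication cost is studied in [15,16]. In the present paper the network is known and symmetric, and duplicates arise only from independent link failures.

Our proof borrows several ideas. The product structure of transcripts underlies [17,18]. Fisher information bounds for interactive protocols appear in [19], and protocols in continuous time in [20]. Girish, Sinha, Tal and Wu [21] analyse posterior martingales with level-two inequalities. The covariance equation that we use is familiar from Eldan's stochastic localization [22].

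### 1.2. Motivation and contribution

A network that repeatedly hears the same $m$ functions might be expected to remove its sampling noise, as variance-reduced methods do. We show that on a natural family of networks it cannot.

We find the optimal error for strongly convex problems with its sharp constant, and we prove a lower bound of order $N^{-1/2}$ for convex problems with bounded gradients. Both hold after polynomially many passes over the data. Their time range is optimal up to polylogarithmic factors when packets have polylogarithmic length. They also yield an exponential separation between acknowledged and unacknowledged broadcast. To our knowledge, these are the first matching bounds over all algorithms in the model of [1,2].

### 1.3. Notations and Assumptions

**Notation:** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letters $K$ and $c$ denote large and small positive constants. They may change between lines and depend only on the data in Assumption 3. We take $m$ sufficiently large.

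**Assumption 1:** *There are $H$ gateways and $n=m-H$ sensors. Each sensor is linked with each gateway. Every delivery on such a link, in either direction, succeeds independently with probability $p\ge 1/H$. Gateways hear each other reliably. Sensors do not hear each other.*

**Assumption 2:** *Nodes broadcast in an arbitrary order fixed in advance, at most $T$ times each. A gateway packet has $B\ge\log_2 m$ bits. Sensor packets may have any length. A sender is not told who received its packet.*

Nothing else is restricted. Nodes have identifiers, shared randomness, and unlimited memory and computing power. They know the network and the order of broadcasts. Gateways may spend their own packets on acknowledgements. We write $\hat x$ for the final estimate of a fixed gateway.

The unit-rate Poisson clocks of [1,2] are covered by conditioning on the clocks. With probability at least $1-1/m$, each has ticked $t\pm O(\sqrt{t\log m}+\log m)$ times by time $t$.

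**Assumption 3:** *The functions $\Phi_1,\dots,\Phi_q$ are strongly convex and $C^3$. Node $i$ holds $F_i=\Phi_{b_i}$. The types $b_i$ are independent with a law $\rho$ of full support. Both $\rho$ and the $\Phi_\alpha$ are known to all nodes.*

Let $x^*$ solve (1). Let $x^\circ$ minimise $\sum_\alpha\rho_\alpha\Phi_\alpha$, and let $J$ be the Hessian of this function at $x^\circ$. Put

$$V=\sum_\alpha\rho_\alpha\|J^{-1}\nabla\Phi_\alpha(x^\circ)\|^2,\qquad \pi=1-(1-p)^T,\qquad \lambda=\frac{H\pi}{1-\pi}.\tag{2}$$

We assume $V>0$. If every sensor broadcasts $T$ times, the expected number of deliveries from sensors is $N=nHpT$. When $pT\to0$ and $H/m\to0$, we have $m\lambda=(1+o(1))N$.

## 2. Algorithm design

### 2.1. Proposed algorithms

Three simple algorithms will show that the lower bounds are tight. We describe them in rounds, in which every sensor and then every gateway broadcasts once. All their packets have at most $K\log m$ bits. In each algorithm the gateways also announce their own types.

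**Counting.**

1. *Communication:* In every round, sensor $i$ broadcasts $(i,b_i)$.
2. *Update:* Gateway $h$ broadcasts, for each type $\alpha$, the number $C_{h\alpha}$ of distinct sensors of that type that it has heard.
3. *Output:* After $T$ rounds,

$$\hat x=x^\circ-\frac1mJ^{-1}\Big[\sum_{\text{gateways }h}\nabla F_h(x^\circ)+\frac{\sum_{h,\alpha}C_{h\alpha}\nabla\Phi_\alpha(x^\circ)}{1-\pi+H\pi}\Big].\tag{3}$$

**Listing.** Sensors again broadcast $(i,b_i)$. If $1/p\le m/H$, the gateways listen for $\lceil3p^{-1}\log m\rceil$ rounds. Otherwise they listen for $\lceil6\log m\rceil$ rounds. They then discard records independently, so that a given gateway holds a given record with probability $3H^{-1}\log m$, and forward the remaining records one per round. In both cases they solve (1) from the records collected.

**Acknowledged transfer.** This algorithm, for $p=1/H$, lies outside Assumption 2. Sensor $i$ starts with $z_i=1$ and broadcasts $(b_i,z_i)$. Each receiver adds $z_i$ to its counter for type $b_i$. The sensor is told the number $k$ of receivers and sets $z_i\leftarrow(1-k)z_i$. All arithmetic is modulo $m+1$. After $\lceil6\log m\rceil$ rounds the gateways add their counters and solve (1).

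### 2.2. Algorithm interpretation

Counting makes no attempt to detect that two gateways heard the same sensor. This looks wasteful, because together the gateways miss an expected fraction of at most $e^{-N/n}$ of the sensors. We show that, until there is almost enough time for Listing, no use of their packets improves on Counting by even a constant factor.

**Remark 1:** A sensor hears some gateway with probability at least $1-1/e$ in each round. Hence $O(\log m)$ further rounds pass the gateways' result to every node with high probability.

## 3. Convergence analysis

We use two standard facts.

**Lemma 3.1 (Hoeffding and Hanson–Wright; see [24]):** *Let $\zeta$ have independent centred coordinates in $[-1,1]$. Let $a$ be a unit vector, and let $A$ be a matrix with zero diagonal and $\|A\|=1$. For an absolute constant $K$,*

$$\mathbb E\exp\big((a^\top\zeta)^2/K\big)\le2,\qquad \mathbb E\exp\big(|\zeta^\top A\zeta|/K\big)\le2.$$

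**Lemma 3.2 (cf. [25]):** *Let $Y$ be a continuous martingale in a Euclidean space, with $Y_0=0$ and total quadratic variation $[Y]\le\sigma^2$. Then $\mathbb P(\sup_t\|Y_t\|\ge a)\le2e^{-a^2/(2\sigma^2)}$.*

The second lemma holds because $\cosh(\theta\|Y_t\|)e^{-\theta^2[Y]_t/2}$ is a supermartingale.

The core of the analysis is the following *duplicated sum problem*. Let $b_1,\dots,b_n$ be independent with law $\rho$ on $\{1,\dots,q\}$. Let $\varphi$ have mean zero and variance one under $\rho$. Let $\xi_{ih}$ be independent Bernoulli variables of mean $\pi$, independent of $b$.

Player $h\in\{1,\dots,H\}$ sees $(b_i\xi_{ih})_{i\le n}$. The players share random coins and write on a common board in a fixed order, at most $L\ge1$ bits each. The board and the coins determine an estimate $\hat S$ of $S=\sum_i\varphi(b_i)$.

**Theorem 3.3:** *Let $n\ge2$, $0<\pi\le1/4$, $\lambda=H\pi/(1-\pi)$ and $s^2=n/(1+\lambda)$. There is $c>0$, depending only on $\rho$, with the following property. If $0<\varepsilon\le1/10$ and*

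$$HL\Big(1+\frac L{1+\lambda}\Big)\log n\le c\,\varepsilon^3n,\tag{4}$$

*then every protocol satisfies*

$$\mathbb E(\hat S-S)^2\ge(1-\varepsilon)s^2,\qquad \mathbb P(|\hat S-S|\le ts)\le2t+\varepsilon\quad(t\ge0).$$

For the network, the corresponding condition is

$$1\le T\le\min\Big\{\frac1{4p},\ \frac{c\,\varepsilon^3n}{HB^2\log n}\Big\},\qquad 0<\varepsilon\le\tfrac1{10}.\tag{5}$$

**Theorem 3.4:** *Under Assumptions 1–3 and (5), every algorithm satisfies*

$$\mathbb E\|\hat x-x^*\|^2\ge(1-\varepsilon)\frac V{m(1+\lambda)}.$$

**Theorem 3.5:** *Let Assumptions 1–2 and (5) hold, with $\varepsilon=1/10$. For every algorithm there are differentiable convex functions $F_i$ on $\mathbb R$, with $|F_i'|\le1$ and a minimiser of $F$ in $[-2,2]$, such that*

$$\frac1m\,\mathbb E\big[F(\hat x)-\min F\big]\ge\frac c{\sqrt{m(1+\lambda)}}.$$

*The constants in this theorem are absolute.*

The instances in Theorem 3.5 satisfy all the assumptions of [1].

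**Theorem 3.6:** *Let Assumptions 1 and 3 hold, and let $B\ge K\log m$.*

*(a) Under (5), Counting has mean square error at most $(1+\varepsilon)V/(m(1+\lambda))$.*

*(b) Let $T^*=\min\{1/p,\ m/H\}$. With probability at least $1-1/m$, Listing finds $x^*$ exactly within $KT^*\log m$ rounds.*

*(c) For $p=1/H$, Acknowledged transfer finds $x^*$ exactly in $O(\log m)$ rounds with probability at least $1-1/m$.*

Theorem 3.3 is proved in Appendix 1, and Theorems 3.4–3.6 in Appendix 2.

## 4. Consequences

### 4.1. Comparison of convergence speed

Take $H=\lceil\sqrt m\rceil$ and $p=1/H$. The network has diameter two, and its Laplacian with weights $p_{ij}$ has spectral gap at least one. Nevertheless, every algorithm has mean square error at least $V/(3mT)$ for all $T\le c\sqrt m/(B^2\log m)$.

A guarantee of the form $m^{O(1)}e^{-T/\tau}$ therefore requires

$$\tau=\Omega\Big(\frac{\sqrt m}{B^2\log^2m}\Big).$$

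With acknowledgements, the same network solves the problem exactly in $O(\log m)$ rounds.

### 4.2. Influence of link reliability and connectivity

Let $B\ge K\log m$ be polylogarithmic, and let $T=o(T^*/(B^2\log m))$. Theorems 3.4 and 3.6 give

$$\inf_{\text{algorithms}}\mathbb E\|\hat x-x^*\|^2=(1+o(1))\frac V{m+N}.$$

For $N\gg m$, this is the asymptotic error of averaged stochastic gradient descent after $N$ independent samples [23]. Each delivery is thus worth one sample drawn with replacement.

In this range, reliability and connectivity matter only through the mean number of receivers $Hp$. Their influence was studied experimentally in [1]. The trade of computation for communication proposed there also has a limit, since no local computation improves on the single Newton step (3) to leading order.

### 4.3. Moving sensors

Permanent gateways are not essential. Order the nodes at random. In round $k$, let the $k$-th node act as a head that is linked with all others, with success probability $p\le1/4$, and let there be no other links. All packets have $B$ bits. The nodes are now statistically identical, and the mean network is the uniform complete graph.

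The proof of Theorem 3.4 applies with the $T$ heads as players, so that $H=T$ and $\pi=p$. For $T\le cB^{-1}\sqrt{\varepsilon^3pm/\log m}$, every head has mean square error at least

$$(1-\varepsilon)\frac{V}{m\,(1+Tp/(1-p))}.$$

## 5. Conclusion

We determined the optimal accuracy of unacknowledged broadcast in networks of sensors and gateways. The error follows the law of sampling with replacement until, within polylogarithmic factors, exact solution becomes possible. A long sublinear phase is therefore unavoidable for any short-packet method that covers the model of [1,2]. Our proof uses the fact that sensors communicate only through gateways or heads. We have not settled the case in which all pairs of nodes are weakly linked at all times.

## Appendix 1. Proof of Theorem 3.3

**Proof:** Fix the shared coins, so that the protocol is deterministic, and extend it arbitrarily to all inputs and boards. It suffices to obtain errors $K\varepsilon$ and then rescale $\varepsilon$. For small $c$, condition (4) implies that $n$ is large, $H\le n$ and $1/s\le\varepsilon$.

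We will construct a variable $G$ with $\mathbb E[G(S-\hat S)]\ge(1-K\varepsilon)n$ and $\mathbb EG^2\le(1+K\varepsilon)n(1+\lambda)$. It is built from the likelihood that a sensor was heard by nobody.

### Step 1. Continuous time

Write bits as $\pm1$, and give each bit a time slot of length $\ell$. The board displays

$$dZ_t=X_t\,dt+dW_t,$$

where $W$ is an independent Brownian motion and $X_t$ is the bit of the current speaker $h(t)$. A finished bit is decoded as the sign of the increment of $Z$ over its slot. Later bits, and $\hat S$, are computed from the decoded bits.

The probability of a decoding error tends to zero as $\ell\to\infty$, and no estimate below depends on $\ell$. It therefore suffices to treat this protocol. Outside differential equations and integrands, an omitted time means the terminal time.

For $y\in\{0,1,\dots,q\}^n$, let $\mathbb P_y$ be the law when player $h$ holds $(y_i\xi_{ih})_i$. Plain $\mathbb P$ and $\mathbb E$ take $y=b$ and average over $b$. Given the players' inputs, the path up to time $t$ has density $\prod_hg_{h,t}$ relative to Wiener measure, where

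$$g_{h,t}=\exp\int_0^t\mathbf 1_{\{h(t')=h\}}\big(X_{t'}\,dZ_{t'}-\tfrac12dt'\big).$$

The factor $g_{h,t}$ depends only on the path and the input of player $h$. Hence the path has density

$$f_t(y)=\prod_hf_{h,t}(y),\qquad f_{h,t}(y)=\mathbb E_\xi\, g_{h,t}>0,$$

under $\mathbb P_y$. For the same reason, the columns $\xi_h=(\xi_{ih})_i$ are independent given the path.

Let $\langle\cdot\rangle$ denote conditional expectation under $\mathbb P_y$ given the path so far. Put $\mu(y)=\langle X\rangle$ and $\eta_{ih}=\langle\xi_{ih}\rangle$. Let $\Sigma^h$ be the conditional covariance matrix of $\xi_h$. With $h=h(t)$, put

$$v_i=\langle(X-\mu)(\xi_{ih}-\eta_{ih})\rangle,\qquad \kappa_{ij}=\langle(X-\mu)(\xi_{ih}-\eta_{ih})(\xi_{jh}-\eta_{jh})\rangle.$$

Under $\mathbb P_y$, the innovation $d\tilde W=dZ-\mu(y)\,dt$ is a Brownian motion. For $h=h(t)$, Itô's formula gives

$$d\eta_h=v\,d\tilde W,\qquad d\Sigma^h=\kappa\,d\tilde W-vv^\top dt,\tag{A1}$$

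$$d\log\frac{f_h(y')}{f_h(y)}=\Delta\,d\tilde W-\tfrac12\Delta^2dt,\qquad \Delta=\mu(y')-\mu(y).\tag{A2}$$

The quantities of the other players stay constant during this slot.

Let $y^i$ and $y^{ij}$ be $y$ with the indicated coordinates set to zero. Replacing $y$ by $y^i$ has the same effect on the path as conditioning on $\xi_{ih}=0$ for all $h$. Define the positive semidefinite matrices

$$\Gamma^h_{ij}=\frac{\Sigma^h_{ij}}{(1-\eta_{ih})(1-\eta_{jh})},\qquad \Gamma=\sum_h\Gamma^h.$$

For $i\ne j$, Bayes' rule gives at all times

$$\frac{f_h(y^i)}{f_h(y)}=\frac{1-\eta_{ih}}{1-\pi},\qquad \frac{f_h(y^{ij})f_h(y)}{f_h(y^i)f_h(y^j)}=1+\Gamma^h_{ij}.\tag{A3}$$

Put $\delta_i=\mu(y^i)-\mu(y)$ and $\delta_{ij}=\mu(y^{ij})-\mu(y^i)-\mu(y^j)+\mu(y)$. Reweighting $\langle X\rangle$ by $1-\xi_{ih}$, and by $(1-\xi_{ih})(1-\xi_{jh})$, gives for $h=h(t)$

$$\delta_i=-\frac{v_i}{1-\eta_{ih}},\qquad (1+\Gamma^h_{ij})\,\delta_{ij}=\frac{\kappa_{ij}}{(1-\eta_{ih})(1-\eta_{jh})}-\Gamma^h_{ij}(\delta_i+\delta_j).\tag{A4}$$

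### Step 2. Moment bounds

Let $M=\sum_h(\Sigma^h-\pi(1-\pi)I)$. For $i\ne j$, define $U_{ij}\ge0$ by

$$U_{ij}^2=M_{ij}^2+\sum_h\sup_t(\Sigma^h_{ij})^2+\int\kappa_{ij}^2\,dt.$$

We claim that, for every $y$,

$$\mathbb E_y\int\|v\|^2dt\le KHL,\qquad \sum_{i\ne j}\mathbb E_yU_{ij}^2\le K(\lambda HL+HL^2).\tag{A5}$$

Fix $h$, and write $\zeta=\xi_h-\pi\mathbf 1$. Consider the martingales

$$u=\langle\zeta\rangle,\qquad Q=\langle\zeta\zeta^\top\rangle-\pi(1-\pi)I,$$

which start at zero. We first show that

$$\mathbb E_y\|u\|^4+\mathbb E_y\|Q\|^2\le KL^2.\tag{A6}$$

By Jensen's inequality we may enlarge the conditioning to include $W$ and all bits sent. Given $W$, each bit is a function of its speaker's input and the earlier bits. The conditional law of $\xi_h$ is therefore its prior, restricted to the event that player $h$ would send the observed bits. Let $\varpi_h$ be the prior probability of that event.

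A complete bit string has probability $\prod_{h'}\varpi_{h'}$. Replacing player $h$ by fair coin tosses shows that $\prod_{h'\ne h}\varpi_{h'}$ sums to at most $2^L$ over all strings. Thus $\mathbb E_y[1/\varpi_h]\le2^L$, and so $\mathbb E_y\log^2(2/\varpi_h)\le KL^2$.

Apply Lemma 3.1 and Jensen's inequality to the restricted prior, in the directions of $u$ and of the off-diagonal part $Q_{\rm off}$. This gives

$$\|u\|^2+\|Q_{\rm off}\|\le K\log(2/\varpi_h).$$

Since $Q_{ii}=(1-2\pi)u_i$, (A6) follows.

Write $\int_h$ for integration over the slots of player $h$. The Itô isometry gives $\mathbb E_y\int_h\|v\|^2dt=\mathbb E_y\|u\|^2\le KL$, which proves the first part of (A5). Itô's formula also gives

$$\mathbb E_y\|u\|^4=\mathbb E_y\int_h\big(2\|u\|^2\|v\|^2+4(u^\top v)^2\big)dt.$$

Now $\int_h\|v\|^2dt=\|u\|^2-2\int u^\top du$, and the martingale part of $d\Sigma^h$ is $dQ-u\,du^\top-du\,u^\top$. Together with (A6), these facts imply

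$$\mathbb E_y\Big(\int_h\|v\|^2dt\Big)^2\le KL^2,\qquad \mathbb E_y\int_h\|\kappa\|^2dt\le KL^2.$$

By (A1) and Doob's inequality, for $i\ne j$,

$$\mathbb E_y\sup_t(\Sigma^h_{ij})^2\le8\,\mathbb E_y\int_h\kappa_{ij}^2dt+2\,\mathbb E_y\Big[\int_hv_i^2dt\int_hv_j^2dt\Big].$$

The sum of these terms over pairs is at most $KL^2$.

Finally, $M$ starts at zero and satisfies $M\succeq-\lambda I$ at all times. Therefore

$$\mathbb E_y\|M\|^2=\mathbb E_y\int\big(\|\kappa\|^2-2v^\top Mv\big)dt\le KHL^2+K\lambda HL.$$

This proves (A5).

### Step 3. Stopping times and weights

Set $r=\varepsilon/(500\sqrt{\log n})$. For each path, measure the distance between inputs $y$ and $y'$ at time $t$ by $\|\mu(y)-\mu(y')\|_{L^2[0,t]}$.

Let $\mathcal Y$ be a set of at most $(q+1)^2$ inputs. For $y,y'\in\mathcal Y$, consider

$$\Big|\log\frac{f_t(y')}{f_t(y)}\Big|\qquad\text{and}\qquad\Big(\sum_h\log^2\frac{f_{h,t}(y')}{f_{h,t}(y)}\Big)^{1/2}.\tag{A7}$$

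Let $\theta$ be the first time at which the diameter of $\mathcal Y$ reaches $8r$ or some quantity in (A7) reaches $\varepsilon$. If neither happens, let $\theta$ be the terminal time. Let $\mathcal B$ be the event that some quantity in (A7) equals $\varepsilon$ at time $\theta$. Then

$$\mathbb P_y(\mathcal B)\le Kn^{-100}\qquad(y\in\mathcal Y).\tag{A8}$$

Indeed, on $\mathcal B$ the triangle inequality forces a quantity in (A7) involving this particular $y$ to reach $\varepsilon/2$. Up to $\theta$, its drift in (A2) is at most $32r^2\le\varepsilon/4$, and its quadratic variation is at most $64r^2$. Lemma 3.2 gives (A8).

The definition of $\theta$ also gives a change of measure:

**(C)** *The expectations of a nonnegative functional of the path up to $\theta$, under any two laws $\mathbb P_y$ with $y\in\mathcal Y$, differ by a factor of at most $e^\varepsilon$.*

Let $\mathcal Y_i$ consist of the inputs obtained from $b$ by letting coordinate $i$ range over $\{0,\dots,q\}$. Define $\mathcal Y_{ij}$ likewise, with two free coordinates. Their stopping times and exceptional events are $\theta_i,\mathcal B_i$ and $\theta_{ij},\mathcal B_{ij}$. From now on, posterior quantities refer to $y=b$. By (A3), $\eta_{ih}\le1/3$ up to either stopping time.

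Let $D_i$ be the terminal diameter of $\mathcal Y_i$. Define

$$w_i=\min\{1,(2-D_i/r)_+\},\qquad a_i=w_i\frac{f(b^i)}{f(b)},\qquad G=\sum_i\varphi(b_i)a_i.$$

As functionals of the path, $w_i$ and $a_if(b)$ do not depend on $b_i$. If $w_i>0$ and $\mathcal B_i$ does not occur, then $\theta_i$ is the terminal time.

The exceptional events are negligible. On $\{w_i>0\}$ we have $D_i<2r$. By (A2), the ratios $f(b^i)/f(b)$ and $f_h(b)/f_h(b^i)$ then have eighth moments at most $K$ on this event. By (A3) and Hölder's inequality, $a_ia_j(1+|\Gamma_{ij}|)$ has $L^2$ norm at most $Kn$, including when $i=j$. Hence

$$\mathbb E\big[a_ia_j(1+|\Gamma_{ij}|)\mathbf 1_{\mathcal E}\big]\le Kn^{-49}\quad\text{whenever }\mathbb P(\mathcal E)\le Kn^{-100}.\tag{A9}$$

### Step 4. Few weights are small

On $\{w_i<1\}\setminus\mathcal B_i$, the diameter of $\mathcal Y_i$ at time $\theta_i$ exceeds $r$. Its square is at most twice the sum of $\int_0^{\theta_i}\delta_i^2dt$ over the $q$ possible values of $b_i$. Use (C) to evaluate each term under its own value of $b_i$, and then apply (A4). This gives

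$$\mathbb P(w_i<1)\le Kn^{-100}+Kr^{-2}\,\mathbb E\int v_i^2dt.$$

On $\{w_i=1\}\setminus\mathcal B_i$ we have $a_i\ge e^{-\varepsilon}$. By (A5) and (4),

$$\sum_i\mathbb E(1-a_i)_+\le\varepsilon n+KHL/r^2+1\le K\varepsilon n.\tag{A10}$$

### Step 5. The second moment of $G$

Since $\Gamma$ is positive semidefinite,

$$\mathbb EG^2\le\sum_{i,j}I_{ij},\qquad I_{ij}=\mathbb E\big[\varphi(b_i)\varphi(b_j)a_ia_j(1+\Gamma_{ij})\big].$$

We will see that adding $\Gamma$ makes the off-diagonal terms nearly vanish.

*Diagonal terms.* On $\{w_i>0\}\setminus\mathcal B_i$, we have $a_i\le e^\varepsilon$ and

$$\Gamma_{ii}=\sum_h\frac{\eta_{ih}}{1-\eta_{ih}}\le\frac{e^\varepsilon}{1-\pi}\sum_h\eta_{ih}.$$

Since $\mathbb E_y\eta_{ih}=\pi$ for every $y$, (A9) gives

$$I_{ii}\le e^{3\varepsilon}(1+\lambda)+Kn^{-49}.\tag{A11}$$

*Off-diagonal terms.* Fix $i\ne j$, and write $\theta=\theta_{ij}$ and $U=U_{ij}$. We prove that

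$$|I_{ij}|\le Kr^{-2}\,\mathbb EU^2+Kn^{-49}.\tag{A12}$$

Index $\mathcal Y_{ij}$ by the values $(\alpha,\beta)$ of coordinates $i$ and $j$. Define $R_t\ge0$ by

$$R_t^2=\sum_{\alpha,\beta=1}^q\int_0^t\delta_{ij}(\alpha,\beta)^2\,dt'.$$

The functionals $R_t$ and $\theta$, and the event $\mathcal B_{ij}$, do not depend on $(b_i,b_j)$.

Up to $\theta$ we have $\eta_{ih},\eta_{jh}\le1/3$, so $|\Gamma^h_{ij}|\le1/2$ by Cauchy–Schwarz. Also $\int_0^\theta(\delta_i^2+\delta_j^2)dt\le128r^2\le1$. Thus (A4) gives $\int_0^\theta\delta_{ij}^2dt\le KU^2$. Applying (C) to each pair $(\alpha,\beta)$ yields

$$\mathbb ER_\theta^2\le K\,\mathbb EU^2.\tag{A13}$$

Every mixed difference

$$\mu(\alpha,\beta)-\mu(\alpha',\beta)-\mu(\alpha,\beta')+\mu(\alpha',\beta')$$

equals the same mixed difference of $\delta_{ij}$, which vanishes when either argument is zero. Its $L^2[0,t]$ norm is therefore at most $2R_t$. Consequently, changing coordinate $j$ changes the diameter of $\mathcal Y_i$ at time $t$ by at most $2R_t$, and likewise with $i$ and $j$ exchanged.

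Write $w_i(\beta)$ for the value of $w_i$ when $b_j=\beta$, and $w_j(\alpha)$ for the value of $w_j$ when $b_i=\alpha$. We obtain

$$|w_i(\beta)-w_i(\beta')|\le2R/r,\qquad |w_j(\alpha)-w_j(\alpha')|\le2R/r.\tag{A14}$$

Moreover, if some $w_i(\beta)$ and some $w_j(\alpha)$ are positive, the diameter of $\mathcal Y_{ij}$ at time $t$ is less than $4r+4R_t$. This proves the following.

**(D)** *If some $w_i(\beta)$ and some $w_j(\alpha)$ are positive, $\mathcal B_{ij}$ does not occur, and $R_\theta\le r$, then $\theta$ is the terminal time.*

Next put $l_{ih}=\log(f_h(b^i)/f_h(b))$. By (A3),

$$\Gamma^h_{ij}=\frac{\Sigma^h_{ij}\,e^{-l_{ih}-l_{jh}}}{(1-\pi)^2}.$$

Suppose that $\sum_hl_{ih}^2\le\varepsilon^2$ and $\sum_hl_{jh}^2\le\varepsilon^2$. Then Cauchy–Schwarz gives

$$\Big|\Gamma_{ij}-\frac{M_{ij}}{(1-\pi)^2}\Big|\le K\Big(\sum_h(\Sigma^h_{ij})^2\Big)^{1/2},$$

and hence

$$\Gamma_{ij}^2+\sum_h(\Gamma^h_{ij})^2\le KU^2.\tag{A15}$$

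Let $\chi$ be the indicator of $\{R\le r\}\setminus\mathcal B_{ij}$. We split $I_{ij}$ according to its value.

*The part with $\chi=0$.* Discard $\mathcal B_i\cup\mathcal B_j\cup\mathcal B_{ij}$ using (A9). On the remaining event, $R>r$. Wherever $w_iw_j>0$, statement (D) then forces $R_\theta>r$. There we also have $a_i,a_j\le e^\varepsilon$, and (A15) holds. By (A13), the remaining contribution has absolute value at most

$$K\,\mathbb E\big[(1+U)\mathbf 1_{\{R_\theta>r\}}\big]\le Kr^{-2}\,\mathbb EU^2.$$

*The part with $\chi=1$.* Wherever $\chi w_iw_j>0$, the time $\theta$ is terminal by (D). Hence (A15) holds and $a_i,a_j\le e^\varepsilon$. By (A3), the quantity

$$\omega=\sum_h\log(1+\Gamma^h_{ij})=\log\frac{f(b^{ij})f(b)}{f(b^i)f(b^j)}$$

satisfies $|\omega|\le2\varepsilon$ and $|\omega-\Gamma_{ij}|\le\sum_h(\Gamma^h_{ij})^2$. Considering separately whether the last sum exceeds one, we find $\omega^2\le2\Gamma_{ij}^2+2\sum_h(\Gamma^h_{ij})^2$. Therefore

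$$|e^\omega-1-\Gamma_{ij}|\le KU^2.$$

At a cost of $K\,\mathbb EU^2$, we may thus replace $1+\Gamma_{ij}$ by $e^\omega$. What remains is

$$\mathbb E\Big[\chi\,\varphi(b_i)\varphi(b_j)\,w_iw_j\frac{f(b^{ij})}{f(b)}\Big].$$

Condition on the coordinates of $b$ other than $i$ and $j$. Since $\chi$ does not depend on $(b_i,b_j)$, the conditional expectation equals

$$\mathbb E_{b^{ij}}\Big[\chi\Big(\sum_\beta\rho_\beta\varphi(\beta)w_i(\beta)\Big)\Big(\sum_\alpha\rho_\alpha\varphi(\alpha)w_j(\alpha)\Big)\Big].$$

Because $\varphi$ has mean zero and variance one, (A14) bounds each of the two sums in absolute value by $2R/r$. Wherever the integrand is nonzero, (D) gives $R=R_\theta$. The absolute value of the integrand is therefore at most $4R_\theta^2/r^2$. Now (C) and (A13) complete the proof of (A12).

Summing (A11) and (A12), and using (A5) and (4), we obtain

$$\mathbb EG^2\le e^{3\varepsilon}n(1+\lambda)+\frac{K(\lambda HL+HL^2)}{r^2}+1\le(1+K\varepsilon)\,n(1+\lambda).\tag{A16}$$

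### Step 6. The two inequalities

Let $\Theta$ be a bounded function of $b$ and the path. Since $a_if(b)$ does not depend on $b_i$,

$$\mathbb E[G\Theta]=\sum_i\mathbb E[a_i\,\partial_i\Theta],\qquad \partial_i\Theta:=\sum_\alpha\rho_\alpha\varphi(\alpha)\,\Theta|_{b_i=\alpha}.\tag{A17}$$

Take $\Theta=S-\hat S$. The estimate $\hat S$ depends only on the path, so $\partial_i\Theta=1$. By (A10), $\mathbb E[G\Theta]\ge(1-K\varepsilon)n$. Cauchy–Schwarz and (A16) give

$$\mathbb E(S-\hat S)^2\ge(1-K\varepsilon)s^2.$$

Next let $\Theta$ be $S-\hat S$ clipped at $\pm(ts+2\max|\varphi|)$. Then $\partial_i\Theta\ge0$, because it is the covariance of $\varphi$ with a nondecreasing function of $\varphi$. Also $\partial_i\Theta=1$ when $|S-\hat S|\le ts$. From (A10), (A16) and (A17),

$$n\,\mathbb P(|S-\hat S|\le ts)-K\varepsilon n\le(ts+K)(1+K\varepsilon)\frac ns.$$

Since $1/s\le\varepsilon$, rescaling $\varepsilon$ proves both claims. □

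## Appendix 2. Proofs of Theorems 3.4–3.6

We first record two facts.

*Simulation on a board.* Let the gateways be the players. Include the following in the shared coins:

- the coins of the algorithm and the types of the gateways;
- all delivery outcomes of gateway packets;
- for every sensor $i$ and gateway $h$, a string of $T$ independent Bernoulli($p$) variables conditioned to be nonzero.

If $\xi_{ih}=1$, this string determines which packets of $i$ reach $h$. If $\xi_{ih}=0$, none do. With $\pi$ as in (2), the deliveries have the law required by Assumption 1.

Each gateway writes its packets on the board. Sensors hear only gateways, so the packets of sensor $i$ are determined by $b_i$, the coins and the board. Player $h$ needs those packets only when $\xi_{ih}=1$, in which case it knows $b_i$. The players can therefore simulate the algorithm with $TB$ bits each.

Under (5), we have $\pi\le pT\le1/4$ and $\lambda=H((1-p)^{-T}-1)\ge HpT\ge T$. Hence (5), with $c$ small enough, implies (4) for $L\le KTB$. It also implies $1/s\le\varepsilon$ and $n/m\ge1-\varepsilon$.

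*Linearisation.* By the implicit function theorem, the minimiser of $\sum_\alpha\varrho_\alpha\Phi_\alpha$ is a $C^2$ function of $\varrho$ on the probability simplex. The empirical type frequencies satisfy $\mathbb E\|\varrho-\rho\|^4\le K/m^2$. Taylor's formula gives

$$x^*=x^\circ-\frac1mJ^{-1}\sum_{i=1}^m\nabla F_i(x^\circ)+e,\qquad(\mathbb E\|e\|^2)^{1/2}\le\frac Km.\tag{B1}$$

**Proof of Theorem 3.4:** Let $\sigma_k^2$ be the variance under $\rho$ of coordinate $k$ of $-J^{-1}\nabla\Phi_\alpha(x^\circ)$. These coordinates have mean zero, and $\sum_k\sigma_k^2=V$.

Fix $k$ with $\sigma_k>0$, and write that coordinate as $\sigma_k\varphi(\alpha)$. Let $S$ and $S'$ be the sums of $\varphi(b_i)$ over sensors and gateways respectively. The coins determine $S'$. By (B1),

$$x_k^*=x_k^\circ+\sigma_k(S+S')/m+e_k.$$

After the simulation, the gateway holding $\hat x$ computes $m(\hat x_k-x_k^\circ)/\sigma_k-S'$. It clips this number to $[n\min\varphi,\ n\max\varphi]$, rounds it to an integer $\hat S$, and writes it using $\log_2n+K$ bits. Then

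$$|\hat S-S|\le\frac m{\sigma_k}\big(|\hat x_k-x_k^*|+|e_k|\big)+\frac12.$$

Theorem 3.3 yields

$$\big(\mathbb E(\hat x_k-x_k^*)^2\big)^{1/2}\ge\frac{\sigma_k}m\big(\sqrt{1-\varepsilon}\,s-K\big)\ge\frac{(1-K\varepsilon)\sigma_k}{\sqrt{m(1+\lambda)}}.$$

Square, sum over $k$ and rescale $\varepsilon$. □

**Proof of Theorem 3.6:** (a) The number $C_i$ of gateways that hear sensor $i$ is binomial with parameters $H$ and $\pi$, and is independent of the types. Directly,

$$\mathbb E\Big(1-\frac{C_i}{1-\pi+H\pi}\Big)^2=\frac{(1-\pi)^2+H\pi(1-\pi)}{(1-\pi+H\pi)^2}=\frac1{1+\lambda}.\tag{B2}$$

Subtract (B1) from (3). The sensor terms are independent and centred, so

$$\big(\mathbb E\|\hat x-x^*\|^2\big)^{1/2}\le\frac{s\sqrt V+K}m.$$

Since $1/s\le\varepsilon$, the claim follows after rescaling $\varepsilon$.

(b) In the first case of Listing, a given gateway misses a given sensor with probability at most $m^{-3}$. A union bound suffices.

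In the second case, $H\ge1/p>m/H$, so $H\ge6\log m$. A gateway hears a given sensor with probability at least

$$1-e^{-6H^{-1}\log m}\ge3H^{-1}\log m,$$

so the prescribed thinning is possible. Each record is retained by nobody with probability at most $m^{-3}$. By Chernoff's bound, a gateway retains more than $K(m/H)\log m$ records with probability at most $m^{-3}$. A union bound again suffices.

(c) For each type, the gateway counters and the residuals $z_i$ always sum, modulo $m+1$, to the number of sensors of that type. A residual becomes zero as soon as a broadcast has exactly one receiver. This happens in each round with probability $(1-1/H)^{H-1}\ge1/e$. After $\lceil6\log m\rceil$ rounds, all residuals vanish with probability at least $1-1/m$. □

**Proof of Theorem 3.5:** Take two equally likely types, with $\varphi=\pm1$. Let $\Psi$ be the even function with $\Psi(0)=0$ and $\Psi'(x)=\frac12\min\{1,(x-1)_+\}$ for $x\ge0$.

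For $g\in[-n,n]$, give each gateway the zero function, and give sensor $i$ the function

$$F_i(x)=\tfrac14\big(\varphi(b_i)-g/n\big)x+\Psi(x).$$

These functions are convex and differentiable, with $|F_i'|\le1$. Their sum $F(x)=(S-g)x/4+n\Psi(x)$ has a minimiser in $[-2,2]$. If $\hat x(S-g)\ge0$, then $F(\hat x)-\min F\ge|S-g|/4$.

Suppose that an algorithm has $\mathbb E[F(\hat x)-\min F]\le10^{-6}s$ on all these instances. Call a run *wrong* if $|S-g|\ge s/100$ and $\hat x(S-g)\ge0$. For fixed $b$ and $g$, Markov's inequality bounds the probability of a wrong run by $4\cdot10^{-4}$.

We construct a protocol for the duplicated sum problem.

1. Each player writes $\sum_i\xi_{ih}\varphi(b_i)$. Dividing the total by $1-\pi+H\pi$ gives an estimate $S_0$. By (B2), its mean square error is $s^2$.
2. The players simulate the algorithm for every $g\in(s/100)\mathbb Z\cap[-n,n]$ within $4s$ of $S_0$, and write the sign of each output. There are at most 801 runs, padded to exactly 801. All use the same $\xi$.
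3. The estimate $\hat S$ is the largest tested $g$ with $\hat x<0$, or zero if there is none.

Each player writes at most $KTB$ bits, so Theorem 3.3 applies.

For each grid point, the outcome of its run is defined whether or not that point is tested, and it has the correct marginal law. Suppose that $|S_0-S|\le3s$, that $|S|\le n/2$, and that no run is wrong among the at most 1401 grid points within $7s$ of $S$.

The largest grid point not exceeding $S-s/100$ is then tested and returns $\hat x<0$. Every tested $g\ge S+s/100$ returns $\hat x>0$. Thus $|\hat S-S|\le s/50$. By Chebyshev's inequality and a union bound,

$$\mathbb P(|\hat S-S|\le s/50)\ge1-\frac19-\frac4n-1401\cdot4\cdot10^{-4}>\frac14.$$

Theorem 3.3 bounds the same probability by $2/50+1/10=0.14$, a contradiction. Some instance therefore has expected error greater than $10^{-6}s$. Dividing by $m$ and using $n\ge m/2$ completes the proof. □
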